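\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}

\newcommand\M{{\cal M}}
\newcommand\B{{\cal B}}
\newcommand\Rset{\mathbb R}
\newcommand\Nset{\mathbb N}
\newcommand\Zset{\mathbb Z}
\newcommand\barF{\overline F}
\newcommand\barnu{\overline\nu}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rmq}{Remark}[section]
\newtheorem{exm}{Example}[section]

\title{Local renewal theory beyond regular variation:\\ the critical index $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that $2/3$ is the critical index of local renewal theory when only orders of growth are assumed. If the Laplace exponent of a subordinator satisfies $\Phi(\lambda)\ge c\lambda^{2/3}$ for large $\lambda$, its potential measure has a density which is continuous and positive on $(0,\infty)$. No lower bound of size $o(\lambda^{2/3})$ excludes a singular potential measure. Under $\Phi(\lambda)\ge c\lambda^\alpha$, we obtain the optimal H\"older exponent $3-2/\alpha$ of the density for $2/3<\alpha<1$, and the optimal lower bound $2\alpha/(2-\alpha)$ on the dimension of the measure for $0<\alpha<2/3$.

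We then consider renewal processes, non-arithmetic or of span one, whose steps have finite moments of all orders below some $\kappa\in(2/3,1]$. For each $\varepsilon>0$, Blackwell's theorem holds up to constants, with the truncated mean in place of the mean, on a set of lower logarithmic density at least $3\kappa-2-\varepsilon$. Every set of integers of upper logarithmic density greater than $3(1-\kappa)$ almost surely contains infinitely many rounded renewal epochs. For $\kappa<1$ both densities are optimal, even for tails in the class $\M$ of Cadena and Kratz.

\vspace{2ex}
{\it Keywords: renewal theorem; infinite mean; subordinator; potential density; moment index; class $\M$; Peter and Paul distribution; regularly varying function}

\vspace{2ex}
{\it AMS classification}: 60K05; 60G51; 60J45; 26A12
\end{abstract}

\section*{Introduction}

The local renewal theorem goes back to Blackwell \cite{Bl} and to Erd\H os, Feller and Pollard \cite{EFP}. For a positive step $X$, non-arithmetic or of span one, the expected number of renewals in $(x,x+1]$ tends to $1/E[X]$. When the mean is infinite, one would like to replace it by the truncated mean $I(x)=E[X\wedge x]$. On average this is always correct within a factor $2$ (Erickson \cite{Er73}). Locally, it has been justified under regularity assumptions.

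Garsia and Lamperti \cite{GL} and Erickson \cite{Er70} treated regularly varying (RV) tails with index $-\alpha$, $1/2<\alpha\le1$. Caravenna and Doney \cite{CD} found the exact additional condition needed for $0<\alpha\le1/2$. Uchiyama \cite{Uc} covered slowly varying truncated means, and Kevei and Terhesiu \cite{KT} the semistable case.

Cadena and Kratz \cite{CK} proposed to carry results on RV functions over to a much larger class.

\smallskip\noindent
{\it Definition.} A positive, measurable, locally bounded function $f$ belongs to $\M$, with $\M$-index $\alpha\in\Rset$, if $f(x)=x^{-\alpha+o(1)}$ as $x\to\infty$.

\smallskip\noindent
For a tail of distribution, the $\M$-index is the moment index $\sup\{p:E[X^p]<\infty\}$ studied by Daley and Goldie \cite{DG}. The extensions of Karamata's theorems given in \cite{CK} concern integrals and Laplace transforms. We ask what the index says about \emph{local} behavior, the renewal measure being the basic case in which no monotonicity is available.

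The answer involves a threshold which does not appear in the RV theory. For $2/3<\alpha<1$, the local theorem survives, up to constants, on a proportion $3\alpha-2$ of the logarithmic scale (less an arbitrary $\varepsilon$), and in general on no more. For $0<\alpha\le2/3$, a renewal process with tail in $\M$ may eventually avoid a set of density one. The positive results use only the moment index.

The threshold comes from the scaling limits, which are subordinators that need not be stable or semistable. Absolute continuity of their potential measures is a classical question in its own right (see Hawkes \cite{Ha} and \cite[Section 41]{Sa}). It holds when there is a drift (see \cite{Be}), and when the transition laws have densities. The closest earlier result we know is that of Kallenberg \cite{Ka}, who obtained a continuous potential density when the L\'evy measure satisfies $\int_{(0,y]} t^2\nu(dt)\ge y^{2-r}$ near $0$, for some $r>1/2$. Such a condition, of Orey's type \cite{Or}, forces smooth transition laws. We assume only a lower bound on the Laplace exponent, which is compatible with all transition laws being singular, and we determine the regularity that each power bound implies. In particular, \emph{every subordinator whose range has Hausdorff dimension greater than $2/3$ has a potential density which is continuous and positive on $(0,\infty)$, and $2/3$ cannot be lowered.}

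The paper has two main parts. Section 1 deals with subordinators. Section 2 deals with renewal processes and shows that the results are optimal on $\M$. All proofs are in the appendix.

\section{Study of potential measures}

We first fix the notation. A \emph{Laplace exponent} is a function, not identically zero, of the form
$$
\Phi(z)=dz+\int_{(0,\infty]}(1-e^{-zt})\,\nu(dt),\qquad \Re z>0,
$$
where $d\ge0$ and $\int(1\wedge t)\,\nu(dt)<\infty$. A mass at $\infty$ stands for killing. The associated subordinator is $(S_t)$. Its \emph{potential measure} $U=\int_0^\infty P(S_t\in\cdot)\,dt$ on $[0,\infty)$ has Laplace transform $1/\Phi$. We write $\barnu(y)=\nu((y,\infty])$ and
$$
m(y)=d+\int_{(0,y]}t\,\nu(dt),\qquad
I(y)=d+\int_0^y\barnu(t)\,dt=m(y)+y\,\barnu(y).
$$
The function $I$ is concave and non-decreasing, and
\begin{equation}\label{eq:IPhi}
\tfrac12 I(y)\le y\,\Phi(1/y)\le I(y).
\end{equation}
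Dimension always means Hausdorff dimension.

\subsection{The three regimes}

\begin{teo}\label{teo:reg}\textbf{Regularity of the potential measure}\\
Let $0<\alpha<1$ and $c>0$, and suppose that $\Phi(\lambda)\ge c\lambda^\alpha$ for all large $\lambda$.
\begin{itemize}
\item[(i)] If $\alpha<2/3$, then $U$ gives no mass to Borel sets of dimension less than $\dfrac{2\alpha}{2-\alpha}$.
\item[(ii)] If $\alpha\ge2/3$, then $U$ has a density which is continuous and strictly positive on $(0,\infty)$.
\item[(iii)] If $\alpha>2/3$, this density is locally H\"older continuous on $(0,\infty)$, of order $3-\dfrac2\alpha$.
\end{itemize}
\end{teo}

None of the three statements can be improved.

\begin{teo}\label{teo:sharp}\textbf{Optimality}
\begin{itemize}
\item[(i)] For $0<\alpha<2/3$, there is a subordinator with $\Phi(\lambda)\ge\lambda^\alpha/2$ for large $\lambda$ whose range is a.s.\ contained in a fixed Borel set of dimension $2\alpha/(2-\alpha)$.
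\item[(ii)] For any positive function $\epsilon$ tending to $0$ at infinity, there is a subordinator with $\Phi(\lambda)\ge\epsilon(\lambda)\lambda^{2/3}$ for large $\lambda$ whose range is a.s.\ contained in a fixed Lebesgue-null set. Its potential measure is singular.
\item[(iii)] For $2/3<\alpha<1$, there is a subordinator with $\Phi(\lambda)\ge\lambda^\alpha/2$ for large $\lambda$ whose potential density is not H\"older continuous on $[1/2,3/2]$ of any order greater than $3-2/\alpha$.
\end{itemize}
\end{teo}

By a theorem of Horowitz \cite{Ho} (see also \cite[Chapter 5]{Be}), the dimension of the range is a.s.\ the lower order $\liminf_{\lambda\to\infty}\log\Phi(\lambda)/\log\lambda$. Theorem~\ref{teo:reg}, together with Theorem~\ref{teo:sharp}, (ii), for $\epsilon(\lambda)=1/\log(2+\lambda)$, thus gives the following.

\begin{cor}
A subordinator whose range has dimension greater than $2/3$ has a potential density which is continuous and positive on $(0,\infty)$. There is a subordinator whose range has dimension $2/3$ and whose potential measure is singular.
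\end{cor}

\subsection{An inequality for Laplace exponents}

A lower bound on $\Phi$ along the real axis does not prevent $|\Phi|$ from being small at some points of a vertical line. The next result, on which all our positive statements rest, controls these points in the mean.

\begin{prop}\label{prop:key}
There is an absolute constant $C$ such that, for every Laplace exponent, every $\lambda>0$ and every $0<y\le1/\lambda$,
\begin{equation}\label{eq:block}
\int_{1/y}^{2/y}\frac{d\theta}{|\Phi(\lambda-i\theta)|^2}\le C\min\left\{\frac{y}{m(y)^2},\ \frac1{\Phi(\lambda)I(y)}\right\}.
\end{equation}
Consequently, for $0\le 2a<b\le1/\lambda$,
\begin{equation}\label{eq:L2}
\int_{2/b}^{1/a}\frac{d\theta}{|\Phi(\lambda-i\theta)|^2}\le 2C\int_a^b\frac{dy}{m(y)^2}.
\end{equation}
\end{prop}

\begin{rmq}\label{rmq:sing}
The proof of Theorem~\ref{teo:reg}, (ii), shows that its conclusion holds whenever $\int_0^1m(y)^{-2}dy<\infty$. This covers Kallenberg's condition, since $y\,m(y)\ge\int_{(0,y]}t^2\nu(dt)$. On the other hand, for every $\alpha<1$, Appendix~\ref{app:lac} provides a subordinator satisfying the hypothesis of Theorem~\ref{teo:reg} for which every $S_t$ has a singular law.
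\end{rmq}

\section{Extension of the renewal theorem}

Let $X$ be a random variable with values in $(0,\infty)$, with distribution $F$ and tail $\barF$. \emph{Throughout this section, $F$ is either non-arithmetic or arithmetic with span $1$, and $h>0$ is fixed, an integer in the arithmetic case.} Let $T_n$ be the sum of the first $n$ terms of an iid sequence with distribution $F$, and set
$$
U=\sum_{n\ge0}P(T_n\in\cdot),\qquad \Delta_h(z)=\frac{U((z,z+h])}{h}.
$$
This $U$ is the potential measure for $d=0$ and $\nu=F$. So the notation of Section 1 applies, with $I(x)=E[X\wedge x]$ and $m(x)=E[X;X\le x]$. Erickson's inequality \cite[Lemma 1]{Er73} reads
\begin{equation}\label{eq:Er}
\frac{x}{I(x)}\le U([0,x])\le\frac{2x}{I(x)}.
\end{equation}

\subsection{A local renewal theorem at record points}

Fix $x_0\ge1$ such that $m(x_0)>\barF(x_0)$, and define the rescaled exponents
$$
\Phi_x(z)=\frac{x}{I(x)}\,\Phi(z/x).
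$$

\begin{prop}\label{prop:llt}
Let $x_n\to\infty$. Suppose that $\Phi_{x_n}\to\Phi_*$ pointwise on $(0,\infty)$, and that
\begin{equation}\label{eq:G}
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \frac{I(x_n)^2}{x_n}\int_{x_0}^{\eta x_n}\frac{dy}{m(y)^2}=0.
\end{equation}
Then $\Phi_*$ is a Laplace exponent with a potential density $u_*$ which is continuous and positive on $(0,\infty)$, and
$$
I(x_n)\,\Delta_h(z_n)\to u_*(t)\qquad\text{whenever } z_n/x_n\to t\in(0,\infty).
$$
\end{prop}

If $\barF$ is RV with index $-\alpha$, $1/2<\alpha<1$, Karamata's theorem gives \eqref{eq:G}, and we recover the theorems of \cite{GL,Er70} in that range. Without regularity, we need a supply of scales at which \eqref{eq:G} holds.

\begin{defi}
For $0<\gamma\le1/3$, the set of \emph{$\gamma$-records} of $F$ is
$$
R_\gamma=\left\{x\ge1:\ \frac{I(x)}{x^\gamma}\le\frac{I(y)}{y^\gamma}\ \text{ for all } y\in[1,x]\right\}.
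$$
\end{defi}

These sets increase with $\gamma$.

\begin{teo}\label{teo:rec}\textbf{Local renewal theorem at record points}\\
Consider the limit points of $I(x)\Delta_h(z)$ as $x\to\infty$ within $R_\gamma$, with $x/10\le z\le10x$.
\begin{itemize}
\item[(i)] If $\gamma<1/3$, they lie in an interval $[c_\gamma,C_\gamma]\subset(0,\infty)$ depending only on $\gamma$. Moreover, $c_\gamma\to1$ and $C_\gamma\to1$ as $\gamma\downarrow0$.
\item[(ii)] If $\gamma=1/3$, they are bounded above by an absolute constant.
\end{itemize}
\end{teo}

\begin{exm}
If $I$ is slowly varying, then $x\barF(x)/I(x)\to0$, so each $R_\gamma$ contains a half-line. Letting $\gamma\downarrow0$ gives $\Delta_h(x)\sim1/I(x)$. This contains the results of \cite{Bl,EFP}, and that of \cite{Uc} for positive steps. For the Peter and Paul distribution, $P(X=2^k)=2^{-k}$, $k\ge1$, it applies to $X/2$ and yields $U(\{2n\})\sim2/\log_2n$.
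\end{exm}

\subsection{Renewal theorem under a moment condition}

The lower and upper \emph{logarithmic densities} of a Borel set $E\subset(0,\infty)$ are the lower and upper limits of $(\log x)^{-1}\int_{E\cap[1,x]}dy/y$. For $A\subset\Nset$, we use those of $\widetilde A=\bigcup_{k\in A}(k-1,k]$. We call $A$ \emph{recurrent} if, a.s., $\lceil T_n\rceil\in A$ for infinitely many $n$.

\begin{teo}\label{teo:mom}\textbf{Renewal theorem without regular variation}\\
Let $2/3<\kappa\le1$, and suppose that $E[X^p]<\infty$ for all $0<p<\kappa$.
\begin{itemize}
\item[(i)] For each $\varepsilon>0$, the set of $x$ such that
$$
\frac{c(\varepsilon)}{I(x)}\le\Delta_h(x)\le\frac{C}{I(x)}
$$
has lower logarithmic density at least $3\kappa-2-\varepsilon$. Here $c(\varepsilon)>0$ depends only on $\varepsilon$, and $C$ is absolute.
\item[(ii)] If $\kappa=1$, then for each $\varepsilon>0$ the set where $|I(x)\Delta_h(x)-1|>\varepsilon$ has logarithmic density $0$.
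\item[(iii)] Every $A\subset\Nset$ of upper logarithmic density greater than $3(1-\kappa)$ is recurrent.
\end{itemize}
\end{teo}

A statement remains true at the critical moment.

\begin{prop}\label{prop:crit}
If $E[X^{2/3}]<\infty$, every $A\subset\Nset$ of natural density $1$ is recurrent.
\end{prop}

\subsection{Optimality on $\M$}

Theorem~\ref{teo:mom} applies to all tails in $\M$ with $\M$-index $\kappa\in(2/3,1]$. One might hope that the existence of an exact order would improve it. Lacunary relatives of the Peter and Paul distribution show that it does not.

\begin{teo}\label{teo:M}
Let $0<\alpha<1$ and, with a normalizing constant $c$,
$$
P\big(X=2^{k^2}\big)=c\,2^{-\alpha k^2+k^{3/2}},\qquad k\ge0 .
$$
Then $F$ has span $1$, and $\barF\in\M$ with $\M$-index $\alpha$. There is a set $A\subset\Nset$ of logarithmic density $1\wedge3(1-\alpha)$, and of natural density $1$ if $\alpha\le2/3$, such that
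$$
\sum_{n\in A}n^p\,U(\{n\})<\infty\qquad\text{for every }p\ge0 .
$$
In particular, $A$ contains a.s.\ only finitely many renewal epochs.
\end{teo}

Thus $3\kappa-2$ cannot be increased in Theorem~\ref{teo:mom}, (i), and $3(1-\kappa)$ cannot be decreased in (iii). Likewise, the finiteness of all moments of order less than $2/3$ is not enough in Proposition~\ref{prop:crit}.

\section{Conclusion}

Orders of growth alone carry local information on renewal and potential measures, with a transition at $2/3$. For subordinators, this index separates possibly singular potentials from continuous positive densities, and we found the optimal exponents on both sides. For renewal processes, it is the moment index above which the local theorem must hold, up to constants, on a set of positive logarithmic density. The densities obtained are optimal within $\M$.

Our conditions are optimal among conditions on the order. They do not characterize the individual laws for which the conclusions hold. We also leave open whether $\varepsilon$ can be removed from Theorem~\ref{teo:mom}, (i).

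\appendix

\section{Proofs for Section 1}

\subsection{Proofs of the regularity results}

We shall use the elementary bounds
\begin{equation}\label{eq:elem}
\Re\Phi(\lambda-i\theta)\ge\Phi(\lambda),\qquad |\Phi'(\lambda-i\theta)|\le\Phi'(\lambda)\le\Phi(\lambda)/\lambda ,
\end{equation}
and the fact that $|\Phi(\lambda-i\theta)|$ is even in $\theta$.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Put $\Psi(\theta)=\Phi(\lambda-i\theta)$ and $\nu_\lambda(dt)=e^{-\lambda t}\nu(dt)$ on $(0,\infty)$. Then
$$
\Re\Psi=\Phi(\lambda)+\int(1-\cos\theta t)\,\nu_\lambda(dt),\qquad
-\Im\Psi=\theta\, d+\int\sin(\theta t)\,\nu_\lambda(dt).
$$
The function $1/\Psi$ is the Fourier transform of the finite measure $e^{-\lambda t}U(dt)$. Integrating it against a Cauchy density and using \eqref{eq:IPhi}, we get
$$
\int_\Rset\Re\frac1{\Psi(\theta)}\ \frac{y\,d\theta}{\pi(1+y^2\theta^2)}=\frac1{\Phi(\lambda+1/y)}\le\frac{2y}{I(y)} .
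$$
The integrand is positive, hence
\begin{equation}\label{eq:poisson}
\int_{1/y}^{2/y}\Re\frac1{\Psi(\theta)}\,d\theta\le\frac{10\pi}{I(y)} .
\end{equation}
Since $|\Psi|^{-2}=\Re(1/\Psi)/\Re\Psi$, the second bound in \eqref{eq:block} follows.

For the first one, let $1/y\le\theta\le2/y$. If $t\le y$, then $e^{-\lambda t}\sin(\theta t)\ge\frac{\sin2}{2e}\,\theta t\ge t/(6y)$. So the drift and the jumps of size at most $y$ contribute at least $m(y)/(6y)$ to $-\Im\Psi$. The larger jumps can cancel this only by increasing the real part. Indeed, by the Cauchy--Schwarz inequality and $\sin^2\le2(1-\cos)$,
$$
\Big|\int_{(y,\infty)}\sin(\theta t)\,\nu_\lambda(dt)\Big|\le\big(2\,\barnu(y)\Re\Psi\big)^{1/2}.
$$
Therefore $m(y)/(6y)\le|\Psi|+(2\,\barnu(y)\Re\Psi)^{1/2}$. Squaring and dividing by $|\Psi|^2$ gives
$$
\frac{m(y)^2}{36\,y^2}\,\frac1{|\Psi|^2}\le2+4\,\barnu(y)\Re\frac1\Psi .
$$
By \eqref{eq:poisson} and $y\,\barnu(y)\le I(y)$, the integral of the right-hand side over $[1/y,2/y]$ is at most $(2+40\pi)/y$. This proves \eqref{eq:block}.

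To obtain \eqref{eq:L2}, integrate the first bound against $dy/y$ on $(a,b)$. Each $\theta\in(2/b,1/a)$ receives the weight $\log2>1/2$.
\end{proof}

The next lemma passes from $I$ to $m$. For $0<\gamma<1$ we set
$$
q=\frac{2\gamma}{1-\gamma}.
$$
The threshold arises because $q\le1$ exactly when $\gamma\le1/3$.

\begin{lem}\label{lem:m}
Let $0\le a_0\le y_0<1$. Suppose that $I(a)\ge a^\gamma$ on $(a_0,1]$ and that $m(y)>a_0\,\barnu(y)$ on $(y_0,1]$. Then
\begin{equation}\label{eq:mpoint}
m(y)^{-2}\le4y^{-2\gamma}+2^{2/(1-\gamma)}\,\barnu(y)^q,\qquad y_0<y\le1 .
\end{equation}
If $\gamma\le1/3$, then also
\begin{equation}\label{eq:mint}
\int_{y_0}^\eta\frac{dy}{m(y)^2}\le\big(12+8I(1)^q\big)\,\eta^{1-q},\qquad y_0<\eta\le1 .
\end{equation}
When $a_0=y_0=0$, the hypothesis on $m$ follows from that on $I$.
\end{lem}

\begin{proof}
For $a\le y$ we have
\begin{equation}\label{eq:tangent}
I(a)=d+\int(a\wedge t)\,\nu(dt)\le m(y)+a\,\barnu(y).
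\end{equation}
If $m(y)=0$, this is incompatible with $I(a)\ge a^\gamma$ for small $a$, which proves the last assertion.

If $m(y)\ge I(y)/2$, then $m(y)^{-2}\le4y^{-2\gamma}$. Otherwise $m(y)<y\,\barnu(y)$, so that $a=m(y)/\barnu(y)$ lies in $(a_0,y)$. Then \eqref{eq:tangent} gives $(m(y)/\barnu(y))^\gamma\le2m(y)$, and \eqref{eq:mpoint} follows.

If $\gamma\le1/3$, then $2\gamma\le q\le1$, and Jensen's inequality gives $\int_0^\eta\barnu(y)^q\,dy\le\eta^{1-q}I(\eta)^q$. Integrating \eqref{eq:mpoint} yields \eqref{eq:mint}.
\end{proof}

As in the Fourier proofs of the strong renewal theorem (see \cite{GL,Er70}), it is the square of $1/\Phi$ which has to be integrable.

\begin{lem}\label{lem:dens}
If $\int_\Rset|\Phi(1-i\theta)|^{-2}d\theta<\infty$, then $U$ has a density $u$, continuous and positive on $(0,\infty)$, and
\begin{equation}\label{eq:inv}
te^{-t}u(t)=\frac1{2\pi}\int_\Rset e^{-i\theta t}\,\frac{\Phi'(1-i\theta)}{\Phi(1-i\theta)^2}\,d\theta,\qquad t>0 .
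\end{equation}
\end{lem}

\begin{proof}
By Plancherel's theorem, $e^{-t}U(dt)$ has a density $v\in L^2$. The Fourier transform of $tv(t)$ is $(\Phi'/\Phi^2)(1-i\theta)$, which is integrable by \eqref{eq:elem}. This gives continuity and \eqref{eq:inv}.

The finite measure $\mu(dt)=d\,\delta_0(dt)+te^{-t}\nu(dt)$ has Fourier transform $\Phi'(1-i\theta)$, and $v*v$ is bounded and continuous. Hence
$$
tv(t)=(v*v*\mu)(t)\qquad\text{for all } t>0 .
$$
The support of $\mu$ contains $0$, since otherwise $\Phi$ would be bounded, contrary to the hypothesis. Let $Q$ be the open set $\{t>0:v(t)>0\}$. If $a,b\in Q$, then $v*v$ is positive near $a+b$, so $a+b\in Q$. Moreover $Q$ accumulates at $0$, because $U([0,x])>0$ for all $x>0$.

Given $t>0$, choose an open interval $J\subset Q\cap(0,t)$ and a point $a\in Q$ smaller than the length of $J$. Then $t\in J+ka$ for some integer $k\ge1$, so $t\in Q$.
\end{proof}

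\begin{proof}[Proof of Theorem~\ref{teo:reg}]
Put $\gamma=1-\alpha$, so that
\begin{equation}\label{eq:q}
q=\frac{2(1-\alpha)}{\alpha},\qquad 1-q=3-\frac2\alpha,\qquad s_0:=\frac2{1+q}=\frac{2\alpha}{2-\alpha}.
\end{equation}
By \eqref{eq:IPhi}, after multiplying $\Phi$ by a constant we may assume that $I(y)\ge y^\gamma$ on $(0,1]$. Let $\Psi(\theta)=\Phi(1-i\theta)$. In this proof, constants may depend on $\Phi$.

\begin{itemize}
\item\emph{Proof of (i).} Combine \eqref{eq:block}, \eqref{eq:mpoint} and $\barnu(y)\le I(y)/y$. For $y\le1$,
$$
\int_{1/y}^{2/y}\frac{d\theta}{|\Psi|^2}\le Cy^{2\alpha-1}+C\min\Big\{y^{1-q}I(y)^q,\ \frac1{I(y)}\Big\}.
$$
The minimum is at most the geometric mean with weights $1/(1+q)$ and $q/(1+q)$, which equals $y^{s_0-1}$. As $2\alpha\ge s_0$, the right-hand side is $O(y^{s_0-1})$. Summing over dyadic $y$ gives
$$
\int_\Rset|\theta|^{s-1}|\Psi(\theta)|^{-2}d\theta<\infty,\qquad 0<s<s_0 .
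$$
Up to a constant, this integral is the Riesz $s$-energy of $e^{-t}U(dt)$. A measure of finite $s$-energy gives no mass to sets of dimension less than $s$ (see \cite[Chapters 8 and 12]{Ma} for both facts).

\item\emph{Proof of (ii).} Here $q\le1$. By \eqref{eq:L2} with $a=0$ and \eqref{eq:mint},
\begin{equation}\label{eq:tail}
\int_{|\theta|\ge2/\eta}|\Psi|^{-2}d\theta\le C\eta^{1-q},\qquad0<\eta\le1 .
\end{equation}
Since $|\Psi|\ge\Phi(1)$, Lemma~\ref{lem:dens} applies.

\item\emph{Proof of (iii).} Here $0<q<1$. By \eqref{eq:inv} and \eqref{eq:tail}, an increment of $te^{-t}u(t)$ over a distance $\delta\le1$ is at most
$C\sum_{j\ge0}(1\wedge2^j\delta)\,2^{-j(1-q)}=O(\delta^{1-q})$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of the optimality results}\label{app:lac}

Lacunary L\'evy measures are a classical source of singular transition laws (see \cite{Or}). To affect the potential measure, we must also deal with the drift created by the small jumps. We do so by absorbing it into the mesh of a lattice.

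Fix $0<\alpha<1$ and let $q$ be as in \eqref{eq:q}. We take $S_t=\sum_{k\ge1}x_kN_k(t)$, where the $N_k$ are independent Poisson processes with rates $p_k$. The parameters, and $M_k=p_kx_k$, are defined inductively from $M_1=1$.

Suppose that $M_k$ and $(p_i,x_i)_{i<k}$ are known. Choose a finite set $D_k$ which, with probability at least $1-2^{-k}$, contains $\sum_{i<k}x_iN_i(t)$ for all $t\le k$. Put
$$
K_k=2^k+\#D_k+\frac1{M_k}+\sum_{i<k}p_i .
$$
Let $c_k=1$, except in the proof of (ii), where $c_k=K_k^{-4}$. Set
$$
x_k=M_k/p_k,\qquad M_{k+1}=c_k\,p_k^{-q/2},
$$
with $p_k$ so large that $K_k\le\log p_k$ and $M_{k+1}\le M_k/2$. In the proof of (ii), we also require that $\epsilon(\lambda)\le c_k^{2/3}/2$ for all $\lambda\ge p_k$.

For $x_{k+1}\le y\le x_k$,
$$
I(y)\ge M_{k+1}+p_ky\ge M_{k+1}^{\alpha}(p_ky)^{1-\alpha}=c_k^\alpha\,y^{1-\alpha}.
$$
Since $1/x_k\ge p_k$, \eqref{eq:IPhi} gives the lower bounds on $\Phi$ required in Theorem~\ref{teo:sharp}. Finally, define
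$$
b_k=\frac1{p_k}\sum_{i>k}M_i,\qquad \ell_k=x_k+b_k .
$$
The $p_k$ increase, so
\begin{equation}\label{eq:b}
x_{k+1}\le b_k\le\frac{2M_{k+1}}{p_k}\le x_k,\qquad\sum_{i>k}p_ix_i^2\le p_kb_k^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{teo:sharp}]~
\begin{itemize}
\item\emph{Proof of (i) and (ii).} Write
$$
S_t=\sum_{i<k}x_iN_i(t)+\ell_kN_k(t)+Z_k(t),\qquad Z_k(t)=\sum_{i>k}x_iN_i(t)-b_kN_k(t).
$$
By \eqref{eq:b}, $Z_k$ is a centered L\'evy process whose variance at time $t$ is at most $2tp_kb_k^2\le8tc_k^2p_k^{-1-q}$. Let $w_k=K_kc_kp_k^{-(1+q)/2}$. The inequalities of Kolmogorov and Markov give
$$
P\Big(\sup_{t\le k}|Z_k(t)|>w_k\Big)\le\frac{8k}{K_k^2},\qquad P\big(N_k(k)>K_kp_k\big)\le\frac k{K_k}.
$$
By the Borel--Cantelli lemma, a.s.\ for all large $k$, the set $\{S_t:t\le k\}$ is contained in
$$
E_k=D_k+\{j\ell_k:\ j\in\Zset,\ 0\le j\le K_kp_k\}+[-w_k,w_k].
$$
So the range lies a.s.\ in the fixed set $E=\bigcup_n\bigcap_{k\ge n}E_k$. Each $E_k$ is a union of at most $2K_k^2p_k$ intervals of length $2w_k$.

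In case (i), $2K_k^2p_k(2w_k)^s\to0$ for all $s>s_0$, because $K_k\le\log p_k$. Hence $E$ has dimension at most $s_0$, and equality holds by Theorem~\ref{teo:reg}, (i). In case (ii) we take $\alpha=2/3$, so $q=1$. The Lebesgue measure of $E_k$ is then at most $4K_k^3c_k\to0$, and $E$ is null.

\item\emph{Proof of (iii).} Here $q<1$. Let $\lambda=p_k^{1-q}$, $\theta=2\pi/\ell_k$ and $z=\lambda-i\theta$. Then $e^{-zx_k}=e^{-\omega}$, where $\omega=\lambda x_k+i\theta b_k$. In $\Phi(z)=\sum_jp_j(1-e^{-zx_j})$, the terms with $j<k$ contribute at most $2K_k$ in modulus.

To the other terms we apply $|1-e^{-w}-w|\le|w|^2/2$, valid for $\Re w\ge0$, with $w=\omega$ if $j=k$ and $w=zx_j$ if $j>k$. The linear parts add up to
$$
p_k\omega+zp_kb_k=p_k\ell_k\lambda\le2\lambda .
$$
By \eqref{eq:b}, the errors add up to at most
$$
p_k\lambda^2x_k^2+p_k\theta^2b_k^2\le\lambda+16\pi^2p_kM_{k+1}^2/M_k^2\le\lambda+16\pi^2K_k^2\lambda .
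$$
Therefore
\begin{equation}\label{eq:small}
|1+\Phi(z)|\le200K_k^2\lambda .
\end{equation}

Consider the Laplace exponents $\Phi_0(\zeta)=1+\Phi(\zeta)$ and $\Phi_1(\zeta)=\Phi_0(\zeta)-e^{-\zeta}$. Both exceed $\Phi$ on $(0,\infty)$, so they have continuous potential densities $u_0$ and $u_1$. Let $g=u_0*u_0$, a probability density vanishing on $(-\infty,0)$. From $1/\Phi_1=\sum_{j\ge0}e^{-j\zeta}\Phi_0^{-j-1}$ we get
$$
u_1(t)=u_0(t)+g(t-1)\qquad\text{for a.e.\ } t\in(0,2).
$$
Suppose that $u_0$ and $u_1$ are both H\"older of order $\beta>1-q$ on $[1/2,3/2]$. Then so is a version of $g$ on $[-1/2,1/2]$. With $\delta=\ell_k/2\le1/p_k$ we have $e^{z\delta}=-e^{\lambda\delta}$. Hence, for large $k$,
$$
\frac{1+e^{\lambda\delta}}{|\Phi_0(z)|^2}=\Big|\int_{-\delta}^\infty\big(g(t+\delta)-g(t)\big)e^{-zt}dt\Big|\le\frac{Cp_k^{-\beta}}{\lambda}+2e^{-\lambda/4}.
$$
With \eqref{eq:small}, this gives $(200K_k^2)^{-2}\le Cp_k^{1-q-\beta}+2\lambda^2e^{-\lambda/4}$, which is false for large $k$ since $K_k\le\log p_k$.

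So, for each $\beta>1-q$, one of $u_0,u_1$ is not H\"older of order $\beta$. The same one fails along a sequence of exponents decreasing to $1-q$, and hence for all $\beta>1-q$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of the last assertion of Remark~\ref{rmq:sing}]
Take $c_k=1$ and fix $t$. We have $x_k\ge p_k^{-2}$, while $\sum_{i>k}x_iN_i(t)$ has variance at most $tx_{k+1}\le te^{-p_k}$. So, with probability tending to $1$, $S_t$ belongs to $D_k+x_k\Zset+tp_kb_k+[-x_k^2,x_k^2]$. The Lebesgue measure of this set in a given bounded interval is $O(K_kx_k)$, which tends to $0$.
\end{proof}

\section{Proofs for Section 2}

\subsection{Section 2.1}

Laplace exponents with $I(1)=1$ satisfy $\Phi(1)\in[1/2,1]$ and $|\Phi(z)|\le2+|z|$. By Montel's theorem, any sequence of them has a subsequence converging locally uniformly on $\{\Re z>0\}$. The limit is a Laplace exponent, since Bernstein functions are closed under pointwise limits. The corresponding functions $I$ converge pointwise on $(0,\infty)$ by the continuity theorem, as $\Phi(\lambda)/\lambda$ is the Laplace--Stieltjes transform of $I$.

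The functions associated with $\Phi_x$ are
$$
I_x(y)=\frac{I(xy)}{I(x)},\qquad m_x(y)=\frac{m(xy)}{I(x)},\qquad\barnu_x(y)=\frac{x\barF(xy)}{I(x)} .
$$
Fix $T>1$, with $T=\pi$ in the arithmetic case. Then $|1-E[e^{i\theta X}]|$ is bounded below on $[1/x_0,T]$, and so is $|\Phi(1/x-i\theta)|$, uniformly for large $x$. Combining this with \eqref{eq:L2} for $\Phi_x$, we obtain, for $0<\eta\le1$ and large $x$,
\begin{equation}\label{eq:tailx}
\int_{2/\eta\le|s|\le Tx}\frac{ds}{|\Phi_x(1-is)|^2}\le4C\,\frac{I(x)^2}x\int_{x_0}^{\eta x}\frac{dy}{m(y)^2}+C_{F,T}\,\frac{I(x)^2}{x},
\end{equation}
where $C$ is absolute.

Define
$$
W_x(dy)=I(x)\,\frac yx\,e^{-y/x}\,U(dy),\qquad G_x(s)=\frac{\Phi_x'(1-is)}{\Phi_x(1-is)^2}.
$$
The Fourier transform of $W_x$ at $s/x$ is $xG_x(s)$, and $|G_x(s)|\le|\Phi_x(1-is)|^{-2}\le4$ by \eqref{eq:elem}. Thus, if $g(y)=\frac1{2\pi}\int_{-T}^T\widehat g(\theta)e^{i\theta y}d\theta$ with $\widehat g$ bounded,
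\begin{equation}\label{eq:pars}
\int g(y-z)\,W_x(dy)=\frac1{2\pi}\int_{-Tx}^{Tx}\widehat g(s/x)\,e^{-isz/x}\,G_x(s)\,ds .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:llt}]
Condition \eqref{eq:G} implies $I(x_n)^2/x_n\to0$. By \eqref{eq:tailx} and Fatou's lemma, $\Phi_*$ satisfies the hypothesis of Lemma~\ref{lem:dens}.

The functions $G_{x_n}$ converge locally uniformly to $(\Phi_*'/\Phi_*^2)(1-is)$, and \eqref{eq:G} and \eqref{eq:tailx} control the tails in \eqref{eq:pars}. So, if $\widehat g$ is continuous at $0$, \eqref{eq:inv} gives
\begin{equation}\label{eq:conv}
\int g(y-z_n)\,W_{x_n}(dy)\longrightarrow\widehat g(0)\,te^{-t}u_*(t).
\end{equation}
In the arithmetic case, take $\widehat g=1$ on $[-\pi,\pi]$. For integers $z_n$, the left-hand side is $W_{x_n}(\{z_n\})$. Summing over $h$ consecutive integers gives the result.

In the non-arithmetic case, we use the standard smoothing argument of local limit theory (see \cite[Chapter 10]{Br}). Let $g_0$ be a sum of two Fej\'er kernels without common zeros. It is positive, continuous and integrable, with a compactly supported Fourier transform. Apply \eqref{eq:conv} to $g(y)=e^{iay}g_0(y)$ for each real $a$. By L\'evy's continuity theorem, the measures $g_0(y)W_{x_n}(z_n+dy)$ converge weakly to $te^{-t}u_*(t)g_0(y)dy$. Hence $W_{x_n}((z_n,z_n+h])\to h\,te^{-t}u_*(t)$. Since $(y/x_n)e^{-y/x_n}\to te^{-t}$ uniformly on $(z_n,z_n+h]$, the result follows.
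\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:rec}]
If $x\in R_\gamma$, then $I_x(y)\ge y^\gamma$ on $[1/x,1]$. Lemma~\ref{lem:m} applies to $\Phi_x$ with $a_0=1/x$ and $y_0=x_0/x$, and gives
\begin{equation}\label{eq:rec}
\frac{I(x)^2}x\int_{x_0}^{\eta x}\frac{dy}{m(y)^2}\le20\,\eta^{1-q},\qquad x_0/x<\eta\le1 .
\end{equation}

\begin{itemize}
\item\emph{Proof of (i).} Here $q<1$. Let $\B_\gamma$ be the set of Laplace exponents with $I(1)=1$ and $I(y)\ge y^\gamma$ on $(0,1]$. It is compact, by the remarks opening this subsection. By \eqref{eq:L2} and \eqref{eq:mint}, the bound \eqref{eq:tail} holds on $\B_\gamma$ with an absolute constant. So, by \eqref{eq:inv}, the potential density $u_\Phi(t)$ is a continuous function of $(\Phi,t)\in\B_\gamma\times[1/10,10]$. It is positive by Lemma~\ref{lem:dens}. Let $c_\gamma$ and $C_\gamma$ be its minimum and maximum.

As $\gamma\downarrow0$, the compact sets $\B_\gamma$ decrease to the single exponent $\Phi(z)=z$, whose potential density is $1$. Hence $c_\gamma\to1$ and $C_\gamma\to1$.

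Now let $x_n\to\infty$ in $R_\gamma$, with $z_n/x_n\in[1/10,10]$. Any subsequence has a further subsequence along which $z_n/x_n$ converges and $\Phi_{x_n}$ tends to an element of $\B_\gamma$. By \eqref{eq:rec}, condition \eqref{eq:G} holds, and Proposition~\ref{prop:llt} gives the result.

\item\emph{Proof of (ii).} On $R_{1/3}$ we have $I(x)^2/x\le I(1)^2x^{-1/3}$. By \eqref{eq:tailx} and \eqref{eq:rec} with $\eta=1$, the upper limit of $\int_{-Tx}^{Tx}|G_x|$ is at most an absolute constant.

In \eqref{eq:pars}, take $\widehat g=1$ in the arithmetic case. Otherwise take $g(y)=2(h/y)^2\sin^2(y/h)$, for which $g\ge1_{[0,h]}$ and $|\widehat g|\le2\pi h$. In both cases, the upper limit of $\sup_zW_x((z,z+h])/h$ is at most an absolute constant. It remains to note that $te^{-t}$ is bounded below on $[1/10,11]$.\qedhere
\end{itemize}
\end{proof}

\subsection{Section 2.2}

The next lemma is a form of F.~Riesz's rising sun argument. A density bound of the same shape appears in Barry's $\cos\pi\rho$ theorem \cite{Ba}.

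\begin{lem}\label{lem:sun}
If $0<\kappa\le1$ and $E[X^p]<\infty$ for all $0<p<\kappa$, then $R_\gamma$ has lower logarithmic density at least $1-(1-\kappa)/\gamma$.
\end{lem}

\begin{proof}
Let $H(t)=\log I(e^t)-\gamma t$ and $H_*(t)=\min_{[0,t]}H$. These functions are Lipschitz, and $H_*'\ge-\gamma$ a.e. Moreover $H_*'=0$ on the open set $\{H>H_*\}$, whose complement in $[0,\infty)$ is $\log R_\gamma$. Therefore
$$
\gamma\int_{R_\gamma\cap[1,x]}\frac{dy}y\ge H(0)-H_*(\log x)\ge\gamma\log x-\log\frac{I(x)}{I(1)} .
$$
Finally, $I(x)\le x^{1-p}E[X^p]$ for every $0<p<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teo:mom}]
For (i), apply Lemma~\ref{lem:sun} with $\gamma=1/(3+\varepsilon)$. The lower bound comes from Theorem~\ref{teo:rec}, (i), and the upper bound from Theorem~\ref{teo:rec}, (ii). If $\kappa=1$, every $R_\gamma$ has logarithmic density $1$, and (ii) follows by letting $\gamma\downarrow0$.

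For (iii), note that the strong Markov property and \eqref{eq:Er} give, for any Borel set $B$ of diameter at most $x$,
\begin{equation}\label{eq:hit}
P(T_n\in B\text{ for some }n)\ge\frac{U(B)}{U([0,x])}\ge\frac{I(x)\,U(B)}{2x}.
\end{equation}
Choose $\gamma<1/3$ such that $(1-\kappa)/\gamma$ is less than the upper logarithmic density of $A$. By Lemma~\ref{lem:sun}, $\widetilde A\cap R_\gamma$ has positive upper logarithmic density. Put $B_j=\widetilde A\cap(2^j,2^{j+1}]$. For some $\delta>0$ and infinitely many $j$, the set $B_j\cap R_\gamma$ then has Lebesgue measure at least $\delta2^j$.

For such a $j$, pick $x\in B_j\cap R_\gamma$. The set $B_j$ consists of at least $\delta x/2$ unit intervals with left endpoints in $[x/2,2x]$. By Theorem~\ref{teo:rec} with $h=1$, each has $U$-measure at least $c_\gamma/(2I(x))$ when $j$ is large. By \eqref{eq:hit}, $B_j$ is visited with probability at least $\delta c_\gamma/8$.

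Thus infinitely many $B_j$ are visited with positive probability. By the Hewitt--Savage zero-one law, $A$ is recurrent.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
By dominated convergence, $I(x)x^{-1/3}\to0$, so $R_{1/3}$ is unbounded. For large $x\in R_{1/3}$ we have $I(x/8)\ge I(x)/2$, and \eqref{eq:Er} gives
$$
U((x/8,x])\ge\frac x{I(x)}-\frac{x}{4I(x/8)}\ge\frac x{2I(x)} .
$$
The set $(x/8,x]\setminus\widetilde A$ is covered by $o(x)$ unit intervals, so its $U$-measure is $o(x/I(x))$ by Theorem~\ref{teo:rec}, (ii). By \eqref{eq:hit}, $\widetilde A\cap(x/8,x]$ is visited with probability at least $1/4-o(1)$. We conclude as in the previous proof.
\end{proof}

\subsection{Section 2.3}

\begin{proof}[Proof of Theorem~\ref{teo:M}]
In this proof, $x_k=2^{k^2}$ and $p_k=P(X=x_k)$ for $k\ge0$. The span is $1$ because $P(X=1)>0$. For $x_k\le x<x_{k+1}$ we have $\barF(x)\sim p_{k+1}$, so $\log\barF(x)/\log x\to-\alpha$.

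Define
$$
b_k=\frac1{p_k}\sum_{i<k}p_ix_i,\qquad\ell_k=x_k+b_k,\qquad L_k=\frac{x_k^2}{k^6b_k^2},\qquad J_k=\frac{k^3p_k}{p_{k+1}} .
$$
The sum defining $b_k$ is asymptotic to its last term. So $x_{k-1}\le b_k=o(x_k)$ for large $k$ and, up to bounded factors,
\begin{equation}\label{eq:LJ}
L_k\asymp k^{-6}\,2^{4(1-\alpha)k+3\sqrt k},\qquad J_k\asymp k^3\,2^{2\alpha k-\frac32\sqrt k}.
\end{equation}
Among the integers $n\in[x_k,x_{k+1})$, let
$$
A_k'=\big\{n\le L_kx_k/2:\ \operatorname{dist}(n,\ell_k\Zset)>x_k/k\big\},\qquad A_k''=\{n>3J_kx_k\}.
$$
Let $A$ be the union of these sets over all large $k$.

\begin{itemize}
\item\emph{Renewal measure of $A$.} The measure $U$ is the potential measure of $S_t=\sum_ix_iN_i(t)$, where the $N_i$ are independent Poisson processes with rates $p_i$. On the event $\{S_t<x_{k+1}\}$,
$$
S_t=\ell_kN_k(t)+Z_k(t),\qquad Z_k(t)=\sum_{i<k}x_iN_i(t)-b_kN_k(t).
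$$
The process $Z_k$ is centered, its jumps are bounded by $b_k$, and its variance per unit time is at most $2p_kb_k^2$. Hence $E[e^{sZ_k(t)}]\le\exp(2s^2b_k^2L_k)$ for $|s|b_k\le1$ and $t\le L_k/p_k$. Since $x_k/k=k^2b_k\sqrt{L_k}$, the choice $s=\pm k^2/(4b_k\sqrt{L_k})$ gives
$$
P(S_t\in A_k')\le P\big(|Z_k(t)|>x_k/k\big)\le2e^{-k^4/8},\qquad t\le L_k/p_k .
$$
For $t>L_k/p_k$, we have $P(S_t\in A_k')\le P(N_k(t)\le p_kt/2)\le e^{-p_kt/8}$.

Next, let $Y_t=\sum_{i\le k}x_iN_i(t)$. For $t\le J_k/p_k$ and large $k$,
$$
E\big[e^{Y_t/x_k}\big]\le\exp\big((e-1)\,tp_k\ell_k/x_k\big)\le e^{2J_k},
$$
so $P(S_t\in A_k'')\le P(Y_t>3J_kx_k)\le e^{-J_k}$. For $t>J_k/p_k=k^3/p_{k+1}$, we use $P(S_t\in A_k'')\le P(N_{k+1}(t)=0)=e^{-p_{k+1}t}$.

Integrating these four bounds in $t$ and using \eqref{eq:LJ},
$$
U(A_k'\cup A_k'')\le\frac{2L_ke^{-k^4/8}+8e^{-L_k/8}+J_ke^{-J_k}}{p_k}+\frac{e^{-k^3}}{p_{k+1}}\le e^{-k^3/2}
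$$
for large $k$. As $\log x_{k+1}=O(k^2)$, the series $\sum_{n\in A}n^pU(\{n\})$ converges for every $p$.

\item\emph{Density of $A$ for $\alpha\le2/3$.} By \eqref{eq:LJ}, $L_k/J_k\to\infty$. So, for large $k$, every integer of $[x_k,x_{k+1})\setminus A$ is within $x_k/k$ of a positive multiple of $\ell_k$. For $x_k\le N\le x_{k+1}$, there are $O(N/k)$ such integers in $[x_k,N]$. Summing over the blocks shows that $A$ has natural density $1$, and hence logarithmic density $1$.

\item\emph{Density of $A$ for $\alpha>2/3$.} Now $L_k=o(J_k)$ and $J_k=o(x_{k+1}/x_k)$. The integers of $[x_k,L_kx_k/2]$ excluded from $A_k'$ contribute $O(k^{-1}\log L_k)=O(1)$ to $\sum1/n$. Thus, with $\Lambda_k=\log(x_{k+1}/x_k)\sim2k\log2$,
$$
\sum_{n\in A_k'}\frac1n\sim\log L_k\sim2(1-\alpha)\Lambda_k,\qquad
\sum_{n\in A_k''}\frac1n\sim\Lambda_k-\log J_k\sim(1-\alpha)\Lambda_k .
$$
These two sets are disjoint and $\Lambda_k=o(\log x_k)$, so $A$ has logarithmic density $3(1-\alpha)$.\qedhere
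\end{itemize}
\end{proof}

\end{document}
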